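# Teaching via Demonstrations with Unknown Learner Dynamics: An Optimal Curriculum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many demonstrations a teacher needs when it can observe an imitation learner's policy but knows nothing about how the learner updates. Demonstrations come from a fixed finite pool, and the learner has a small constant step size. We construct a single teacher that brings every smooth, stable and nondegenerate learner within $\epsilon$ of the target policy using $O(\log\frac1\epsilon\,\log\log\frac1\epsilon)$ demonstrations. The teacher is not told the learner's features, dimension, parameterization, loss or step size, and the learner may have hidden state such as momentum. We also prove that no teacher achieves a better order on this class. A teacher that knows the learner needs $\Theta(\log\frac1\epsilon)$ demonstrations in the worst case, so unknown dynamics cost exactly a factor of order $\log\log\frac1\epsilon$. The upper bound covers MaxEnt-IRL and CrossEnt-BC learners, including identifiable nonlinear ones, in MDPs with stochastic transitions.

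## 1 Introduction

In teaching via demonstrations, a teacher chooses which examples of a target behavior an imitation learner sees, and in what order. The main promise of the theory is *exponential teachability*: accuracy $\epsilon$ after a number of examples polylogarithmic in $1/\epsilon$ [3, 4]. The known guarantees of this kind give the teacher two advantages. It knows the form of the learner's update, and it can produce examples that move the learner by arbitrarily small amounts in useful directions.

A teacher of a person or of an unfamiliar program has neither advantage. Yengera, Devidze, Kamalaruban and Singla [1] therefore asked for a curriculum that uses only the learner's policy and still has the guarantees of an omniscient teacher. They proposed a likelihood-ratio rule and analyzed it for two linear learners. They left convergence bounds for behavioral cloning and other learner models open.

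This paper determines how far their goal can be met. The update rule is treated as an unknown smooth function. Learning such a function everywhere to accuracy $\epsilon$ takes polynomially many observations in $1/\epsilon$, so the teacher must learn it only where it is needed. But the teacher can observe the update at a point only by steering the learner there, which is the original problem again. Our contributions are as follows.

1. We give one teacher that needs $O(\log\frac1\epsilon\log\log\frac1\epsilon)$ demonstrations for every regular learner (Definition 1) with a sufficiently small step size (Theorem 1). It builds a plan backward from the target and rehearses each part at geometrically growing intervals.
2. We prove a matching lower bound (Theorem 2). It holds for a two-dimensional learner with three available demonstrations, even if the teacher sees the learner's parameter.
3. We verify regularity for both learner models of [1], for nonlinear versions of them, and for learners with momentum (Theorem 3). In the linear case, realizability of the target is the only condition.

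### 1.1 Comparison to Existing Approaches on Exponential Teachability

The omniscient teachers of [2, 3] know the learner's gradient and step size. Their exponential rates require synthesized or rescaled examples [3], or a richness condition that becomes stronger as $\epsilon\to0$ [2]. Liu et al. [4] allow an unknown linear map between the teacher's and the learner's features. Their learner is linear, its loss and optimizer are known, and examples must again be synthesized or rescaled. The guarantees in [5, 6] use synthesized labels or inputs, and their treatment of black-box neural learners is empirical.

Theorem 2 of [1] states an $O(\log\frac1\epsilon)$ bound for the likelihood-ratio rule and linear MaxEnt-IRL, under technical conditions. In the notation of that proof, these conditions include $\eta_{\max}L\le\epsilon^2\beta^2/4$ and $\beta\le\min\{1,\eta_{\max}L/\|\theta^*-\theta_1\|\}$. Together they force $\epsilon^2\ge4\|\theta^*-\theta_1\|$, so the bound does not cover $\epsilon\to0$. At a constant step size, both that rule and the greedy omniscient rule can stay a positive distance from the target forever (Appendix E.2).

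The closest result for a fixed pool is due to Rajput, Lee and Papailiopoulos [8]. For known one-dimensional strongly convex problems, they show that suitable orderings make constant-step SGD converge exponentially. They find a trajectory that ends at the optimum and couple the actual run to it. We use the same principle. The new difficulty is to find such a trajectory, in any dimension, without knowing the update maps.

### 1.2 Additional Related Work on Teaching and Dynamics

**Teaching and control.** Lessard et al. [7] treat teaching a known learner as optimal control and show that greedy teaching can be far from optimal. Dasgupta et al. [9] teach a batch classifier whose hypothesis class is unknown. Meng et al. [10] steer unknown nonlinear systems using continuous inputs.

**Borrowed ideas.** Backward composition of contractions is classical [11] and has been applied to SGD [12]. Choosing preimages that stay in a ball is the idea behind $\beta$-expansions [13] and blenders [14]. Lemma 1 uses a standard invariant-cone argument and is motivated by polynomial normal forms for contractions [15]. We also use discrepancy rounding [16], averaging [17], delay coordinates [18] and universal search [19]. The lower bound combines a compression-style union bound [20] with the principle that root-finding has bounded order of convergence [21]. All the versions needed here are proved below.

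## 2 Formal Problem Setup

**Environment.** We consider a finite episodic MDP with discount $\gamma\in(0,1]$. The time index is part of the state, and every state is reachable. The teacher has a target policy $\pi^E$ and a pool $\Xi$ of $N$ demonstrations with weights $p_\xi>0$ summing to one. In all our examples, $\Xi$ is the set of trajectories of $\pi^E$ and $p$ is their distribution.

**Teacher-learner interaction.** At time $t=1,2,\dots$ the teacher observes the learner's policy and picks $\xi_t\in\Xi$. The learner then updates. The teacher cannot reset the learner or modify a demonstration.

**Generic learner model.** A learner has a state $\theta_t\in\mathbb R^d$, a policy map $\theta\mapsto\pi_\theta$, and one vector field $g_\xi$ for each demonstration. With step size $\eta>0$, it updates by
$$\theta_{t+1}=\theta_t+\eta\,g_{\xi_t}(\theta_t).$$
The fields need not be gradients. Write $\bar g=\sum_\xi p_\xi g_\xi$.

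**Definition 1.** The learner $(g,\pi,\theta_1)$ is *regular* if there is a point $\theta^*$ with $\pi_{\theta^*}=\pi^E$ and $\bar g(\theta^*)=0$ such that the following hold, where $J=D\bar g(\theta^*)$.

- **(R1) Stability.** The eigenvalues of $J$ have real parts in $[-\beta,-\alpha]$ for some $\beta\ge\alpha>0$. The solution of $\dot\theta=\bar g(\theta)$ from $\theta_1$ converges to $\theta^*$.
- **(R2) Nondegeneracy.** The vectors $J^kg_\xi(\theta^*)$, for $k\ge0$ and $\xi\in\Xi$, span $\mathbb R^d$. So do the rows of the matrices $D\pi(\theta^*)J^k$, for $k\geq 0$. The rank of $D\pi$ is constant near $\theta^*$.
- **(R3) Smoothness.** The maps $g_\xi$ and $\pi$ are $C^r$ for an integer $r>2\beta/\alpha$.

Condition (R1) says that ordinary training succeeds in the limit of small steps. The spanning conditions in (R2) are controllability and observability of the linearized learner. Condition (R3) is automatic for $C^\infty$ learners. No convexity is assumed, and individual updates need not be contractions.

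**Teaching objective.** Let $T(\epsilon)$ be the number of demonstrations given before $\|\pi_{\theta_t}-\pi^E\|_\infty\le\epsilon$ first holds. Teaching can stop at that time, and the value gap is then $O(\epsilon)$ for every bounded reward. As in [1], we count demonstrations and not computation.

## 3 Curriculum Design using Spaced Rehearsal

Let $\mathbb B_R$ be the closed Euclidean ball of radius $R$ about $0$. For a function $\phi$ on $\mathbb B_2$, put $\|\phi\|_r=\max_{0\le j\le r}\sup_{\mathbb B_2}\|D^j\phi\|$, using operator norms.

**Balanced sequences.** Let $e_\xi$ be the coordinate vectors of $\mathbb R^\Xi$. The *imbalance* of a block of consecutive demonstrations is $\|\sum_t(e_{\xi_t}-p)\|_1$.

To *round* probability vectors $q_0,q_1,\dots$, let $\xi_t$ index a largest coordinate of $\sum_{u\le t}q_u-\sum_{u<t}e_{\xi_u}$, with fixed tie-breaking. These coordinates sum to one, so the selected coordinate is positive. By induction, all coordinates of $\sum_{u<t}(q_u-e_{\xi_u})$ exceed $-1$. They sum to zero, so
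$$\Big\|\sum_{u<t}(e_{\xi_u}-q_u)\Big\|_1\le2N.\tag{1}$$
The *baseline* is the rounding of $p,p,\dots$. Its blocks have imbalance at most $4N$.

**Lessons and readings.** A *lesson* is a finite sequence of demonstrations. We use lessons indexed by a finite set $\mathcal B\subset\mathbb B_1$, all with the same opening segment. During the opening, the teacher records $d$ prescribed entries of $\pi_{\theta_t}-\pi^E$ at prescribed times and divides them by a scale $\Delta$. The result $z\in\mathbb R^d$ is the *reading* of the state in which the lesson began. Since the opening is shared, the teacher has this reading before it must choose the lesson.

Appendix C constructs lessons for which $z$ locally determines the state, and $z=0$ implies that the policy is $\pi^E$. Lesson $b$ then acts on readings by an unknown contraction $f_b$ in a class
$$\mathcal F_b=\{f\in C^r(\mathbb B_2;\mathbb R^d):\ \|f-(z\mapsto\tilde Az+b)\|_r\le\tilde\nu\}.$$
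The radius $\tilde\nu$ does not shrink with $\epsilon$, so the nonlinear part of $f_b$ must be learned. Let $\zeta$ be a known bound on the error of a reading. With exact observations, $\zeta=0$.

> **Algorithm 1: Spaced rehearsal, with warm-up length $h$.** For stages $n=1,2,\dots$:
>
> 1. **Fit.** For each $b$, choose any $\hat f_b\in\mathcal F_b$ with $|\hat f_b(z)-z'|\le2\zeta$ for every pair of readings $(z,z')$ recorded just before and after lesson $b$.
> 2. **Extend.** Put $\hat z_0=0$ and solve $\hat f_{b_k}(\hat z_k)=\hat z_{k-1}$ for $k=1,\dots,n-1$. Let $b_n$ be a point of $\mathcal B$ nearest to $\hat z_{n-1}$.
> 3. **Rehearse.** Let $2^j$ be the largest power of two dividing $n$, and let $L_n=\min\{n,4\cdot2^j\}$. For each sequence in $\mathcal B^h$, play these $h$ lessons as a warm-up and then play $b_n,b_{n-1},\dots,b_{n-L_n+1}$.

The plan grows backward in time, with $b_1$ as its final lesson. When $n$ is a power of two, the whole plan is played.

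**General curriculum strategy.** A *syllabus* specifies $d,r,h,\mathcal B,\Delta,\tilde A,\tilde\nu$, the lessons, the recorded entries and times, and a run-in length. All these data are finite and rational, so the syllabi can be enumerated. To *run* a syllabus, play the baseline for the run-in length and then execute Algorithm 1. The run stops if a required fit or preimage does not exist.

The teacher does not know which syllabus is suitable, so it tries all of them. It must also prevent an unsuitable one from driving the learner out of its basin of attraction.

> **Algorithm 2: Universal teacher.**
>
> 1. Play the baseline until the observed policy error has halved. Let $t_0$ be the number of demonstrations used.
> 2. For rounds $j=1,2,\dots$ and for $i=1,\dots,j$, run syllabus $i$ afresh for at most $2^{j-i}$ demonstrations. Stop the run early if its next demonstration would create, within the run, a block of length at most $t_0$ with imbalance above $\sqrt{t_0}$. After each run, play $t_0$ baseline demonstrations.

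## 4 Theoretical Analysis of the Curriculum Strategy

### 4.1 Analysis for a Generic Learner

**Theorem 1.** *Algorithm 2 uses only $\Xi$, $p$, $\pi^E$ and the observed policies. For every regular learner there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$, there is $C<\infty$ with*
$$T(\epsilon)\le C\log\frac1\epsilon\,\log\log\frac1\epsilon\qquad\text{for all }0<\epsilon\le\tfrac1{10}.$$
*For small $\epsilon$, the bound persists if the observed policy entries have arbitrary errors with a known bound $\zeta_0\le\epsilon^{r+1}$. A teacher that knows the learner achieves $T(\epsilon)=O(\log\frac1\epsilon)$.*

A plan of $n\asymp\log\frac1\epsilon$ lessons is long enough. When the plan is extended, a model error made $\ell$ lessons away is amplified exponentially in $\ell$. Rehearsal must therefore reduce that error at a faster exponential rate.

The obstacle is that lessons contract different directions at different rates. The rehearsed states lie in very thin curved sets, on which ordinary interpolation bounds degenerate. Lemma 1 shows that a fixed number of rehearsals nevertheless controls the model error on the whole of such a set.

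The next theorem shows that the cost of rehearsal cannot be avoided.

**Theorem 2.** *For every integer $r\ge3$ there is a distribution over regular $C^r$ learners with $d=2$, in an MDP with one state and three actions, with the following property. Let $\eta=1/q$ for an even integer $q\ge6$. For every teacher, even a randomized one that is told $\eta$, $\epsilon$ and the states $\theta_t$, almost surely*
$$\liminf_{k\to\infty}\frac{T(2^{-k})}{k\log k}>0.$$
*For these learners, a teacher that knows the update rule needs $\Omega(\log\frac1\epsilon)$ demonstrations.*

There are countably many step sizes in Theorem 2, so almost every learner in the distribution is hard for all of them at once. In particular, it is hard at step sizes to which Theorem 1 applies. The two bounds therefore match on the same learners.

### 4.2 Analysis for MaxEnt-IRL and CrossEnt-BC Learners

The MaxEnt-IRL learner [1, 2] has a reward $R_\theta$ and policy $\pi_\theta(a|s)=\exp(Q_\theta(s,a)-V_\theta(s))$, where
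$$Q_\theta(s,a)=R_\theta(s,a)+\gamma\,\mathbb E[V_\theta(s')\mid s,a],\qquad V_\theta(s)=\log\sum_ae^{Q_\theta(s,a)},$$
and $V_\theta=0$ after the horizon. With $\mu^\xi_\theta=\sum_\tau\gamma^\tau\nabla R_\theta(s_\tau,a_\tau)$, its update is $g_\xi=\mu^\xi_\theta-\mathbb E_{\xi'\sim\pi_\theta}\mu_\theta^{\xi'}$.

The CrossEnt-BC learner has policy $\pi_\theta(a|s)\propto e^{H_\theta(s,a)}$ and update $g_\xi=\sum_\tau\nabla\log\pi_\theta(a_\tau|s_\tau)$.

**Theorem 3.** *Consider either learner. Suppose $\pi^E=\pi_{\theta^*}$, and let $(\Xi,p)$ be the trajectory distribution of $\pi^E$. The conclusions of Theorem 1 hold in each of the following cases.*

1. *The function $R_\theta$ or $H_\theta$ is linear in $\theta$. The features and the initial parameter are arbitrary.*
2. *The function $R_\theta$ or $H_\theta$ is $C^\infty$ in $\theta$, the derivative $D\pi(\theta^*)$ is injective, and the mean flow from $\theta_1$ converges to $\theta^*$.*
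3. *The model is smooth with injective $D\pi(\theta^*)$ as in case 2, and it is trained with hidden momentum $m$ through the fields $(\theta,m)\mapsto(m,\,g_\xi(\theta)-cm)$, where $c>0$. The mean flow from the initial state converges to $(\theta^*,0)$.*

## 5 Discussion and Conclusions

Exponential teachability requires neither knowledge of the learner's update nor the ability to synthesize examples. On regular learners, the optimal dependence on accuracy is $\log\frac1\epsilon$ with known dynamics and $\log\frac1\epsilon\log\log\frac1\epsilon$ with unknown dynamics.

The result is sharp in $\epsilon$ only. The number of warm-ups is at least exponential in $d$, and the search over syllabi adds a very large constant, so Algorithm 2 is not a practical method. Regularity excludes nonlinear models with a continuum of optima, unless the redundant directions can be factored out. The hard learners of Theorem 2 have finite smoothness and non-gradient updates, and narrower classes may be easier to teach. The optimal dependence on $d$ and the optimal rate for analytic learners remain open.

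## A List of Appendices

- Appendix B analyzes spaced rehearsal.
- Appendix C constructs the lessons and proves Theorem 1.
- Appendix D proves Theorem 2.
- Appendix E proves Theorem 3 and gives the example on which greedy teaching stalls.

## B Proofs for Spaced Rehearsal

Fix an invertible matrix $A$ with
$$\|A\|\le\tfrac18,\qquad\|A\|^r\|A^{-1}\|^2<1.\tag{2}$$
Choose $\rho,\sigma,\kappa$ with
$$\|A\|<\rho\le\tfrac16,\qquad0<\sigma<\|A^{-1}\|^{-1},\qquad\rho^r<\kappa<\sigma^2.$$
Let $\mathcal B\subset\mathbb B_1$ be a finite set of rational points that is $\sigma/4$-dense in $\mathbb B_1$. Call $f$ a *$\nu$-map for $b\in\mathcal B$* if $\|f-(z\mapsto Az+b)\|_r\le\nu$.

We always take $\nu\le\min\{\sigma/4,\ \rho-\|A\|,\ \|A^{-1}\|^{-1}-\sigma\}$. Every $\nu$-map is then injective and $\rho$-Lipschitz, and it sends $\mathbb B_2$ into $\mathbb B_{3/2}$. Moreover,
$$f(z+\mathbb B_u)\supseteq f(z)+\mathbb B_{\sigma u}\qquad\text{whenever }z+\mathbb B_u\subseteq\mathbb B_2.\tag{3}$$
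Indeed, if $|y-f(z)|\le\sigma u$, then $z'\mapsto z'+A^{-1}(y-f(z'))$ is a contraction of $z+\mathbb B_u$ into itself, and its fixed point is a preimage of $y$. Taking $z=0$ and $u=1$ gives, for a $\nu$-map for $b$,
$$|y-b|\le3\sigma/4\quad\Longrightarrow\quad y\in f(\mathbb B_1).\tag{4}$$

### B.1 Auxiliary Lemma

**Lemma 1.** *There are $\nu_0,\delta,K>0$ with the following property. Let $F=f_k\circ\dots\circ f_1$ be a composition of any number $k\ge0$ of $\nu_0$-maps. Let $\mathcal N\subseteq\mathbb B_2$ contain a point within $\delta$ of each point of $\mathbb B_1$. Then every scalar or vector-valued $\phi\in C^r(\mathbb B_2)$ satisfies*
$$\sup_{\mathbb B_2}|\phi\circ F|\le K\Big(\sup_{\mathcal N}|\phi\circ F|+\kappa^k\|\phi\|_r\Big).$$

*Proof.* By taking inner products with unit vectors, we may assume that $\phi$ is scalar. Constants in this proof do not depend on $k$, the maps or $\phi$.

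Let $\mathcal P$ be the space of polynomials of degree less than $r$, and let $\mathsf LP=P\circ A$. The operator $\mathsf L$ has finitely many eigenvalues. Choose $\|A\|^r<\kappa_-<\kappa_+<\kappa$ so that none has modulus in $[\kappa_-,\kappa_+]$. There are then an invariant splitting $\mathcal P=\mathcal P^+\oplus\mathcal P^-$ and a norm $\|P\|=\|P^+\|+\|P^-\|$ with
$$\|\mathsf LP^+\|\ge\kappa_+\|P^+\|,\qquad\|\mathsf LP^-\|\le\kappa_-\|P^-\|.$$

Put $u_0=0$ and $u_j=f_j(u_{j-1})$. Put $\phi_k=\phi$ and $\phi_{j-1}=\phi_j\circ f_j$, so that $\phi_0=\phi\circ F$. Let $P_j$ be the Taylor polynomial of degree $r-1$ of $\phi_j(u_j+\cdot)$ at $0$, and define
$$U_j=\|P_j^+\|,\qquad S_j=\|P_j^-\|+\sup_{\mathbb B_2}\|D^r\phi_j\|.$$
By Taylor's theorem, $U_j+S_j$ and $\|\phi_j\|_r$ agree up to constant factors. For $i\le r$, the chain rule gives
$$D^i\phi_{j-1}(z)=D^i\phi_j(f_j(z))[A\,\cdot,\dots,A\,\cdot]+O(\nu_0\|\phi_j\|_r).$$
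Apply this at $z=u_{j-1}$ for $i<r$, and at every $z$ for $i=r$. This yields
$$U_{j-1}\ge\kappa_+U_j-C\nu_0(U_j+S_j),\qquad S_{j-1}\le\kappa_-S_j+C\nu_0(U_j+S_j).$$
Choose $\nu_0$ with $4C\nu_0\le\kappa_+-\kappa_-$. Then $S_j\le U_j$ implies $S_{j-1}\le U_{j-1}$.

*Case 1: $S_0>U_0$.* Then $S_j>U_j$ for every $j$, so $S_{j-1}\le\kappa S_j$ for every $j\ge1$. Hence $\|\phi_0\|_r\le C\kappa^k\|\phi\|_r$.

*Case 2: $S_0\le U_0$.* Then $\|P_0\|\ge c\|\phi_0\|_r$. For $0<u\le1$, equivalence of norms on $\mathcal P$ and Taylor's theorem give
$$\sup_{\mathbb B_u}|\phi_0|\ge c'u^{r-1}\|P_0\|-u^r\|\phi_0\|_r\ge u^{r-1}(cc'-u)\|\phi_0\|_r.$$
Fixing a small $u$, we obtain $\sup_{\mathbb B_1}|\phi_0|\ge2\delta\|\phi_0\|_r$ for a constant $\delta>0$. This defines $\delta$. Since $\phi_0$ is $\|\phi_0\|_r$-Lipschitz, $\sup_{\mathcal N}|\phi_0|\ge\delta\|\phi_0\|_r$.

In both cases the claimed bound follows. ∎

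### B.2 Correctness of Algorithm 1

**Lemma 2.** *There are $\nu,c>0$ and an integer $h$ with the following property. Suppose that lesson $b$ acts on true readings by $f_b\in\mathcal F_b$, that all members of $\mathcal F_b$ are $\nu$-maps for $b$, and that the initial true reading is in $\mathbb B_{3/2}$. Let $n^*$ be a power of two with $\zeta\le c\sigma^{n^*}$. Then Algorithm 1 completes stage $n^*$ within $O(n^*\log(2n^*))$ lessons, and the true reading at the end of that stage has norm at most $3\rho^{n^*}$.*

*Proof.* Choose $h$ with $3\rho^h\le\delta$. Choose $\nu\le\nu_0$ and $c\le1/2$ with
$$8Kc+\frac{2K\nu}{\sigma-\sqrt\kappa}\le\frac\sigma4.\tag{5}$$

*Fits.* True readings stay in $\mathbb B_{3/2}$, so recorded readings lie in $\mathbb B_2$. The true maps satisfy the constraints of step 1, so fits exist. Every fit satisfies $|\hat f_b-f_b|\le4\zeta$ at each true reading from which lesson $b$ has been played.

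*Warm-ups.* Applying (4) $h$ times shows that every $y\in\mathbb B_1$ is the image of a point of $\mathbb B_1$ under some sequence of $h$ lessons. From any start in $\mathbb B_2$, the same sequence ends within $3\rho^h\le\delta$ of $y$. So in each stage, the endpoints of the warm-ups form a set $\mathcal N$ as in Lemma 1.

*The plan stays valid.* We show by induction on $n\le n^*$ that there are points
$$z_0=0,\quad z_1,\dots,z_n\in\mathbb B_1\qquad\text{with }f_{b_k}(z_k)=z_{k-1}.$$
This is trivial for $n=0$. Assume it for some $n<n^*$, and consider the fits made in stage $n+1$.

Fix $1\le k\le n$ and put $\ell=n-k$. The interval $[n-\ell/2,n]$ contains $\lfloor\ell/2\rfloor+1$ integers. Let $2^j$ be the largest power of two not exceeding this number. Then $\ell<4\cdot2^j$, and the interval contains a multiple $n'$ of $2^j$. Consequently
$$\ell/2\le n'-k<L_{n'}.$$
In stage $n'$, lesson $b_k$ was therefore played from every point of $F(\mathcal N)$, where $F=f_{b_{k+1}}\circ\dots\circ f_{b_{n'}}$ and $\mathcal N$ is the set of warm-up endpoints of that stage. Also $z_k=F(z_{n'})$. Lemma 1, applied to $\phi=\hat f_{b_k}-f_{b_k}$, gives
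$$\varepsilon_k:=|\hat f_{b_k}(z_k)-z_{k-1}|\le K\big(4\zeta+2\nu\kappa^{(n-k)/2}\big).$$

Put $E_0=0$ and $E_k=(E_{k-1}+\varepsilon_k)/\sigma$. This sequence is nondecreasing, and by (5),
$$E_n=\sum_{k=1}^n\sigma^{-(n-k+1)}\varepsilon_k\le8K\zeta\sigma^{-n}+\frac{2K\nu}{\sigma-\sqrt\kappa}\le\frac\sigma4.$$
Applying (3) to the fitted maps, for $k=1,\dots,n$ in turn, shows that $\hat z_k$ exists and $|\hat z_k-z_k|\le E_k$. Thus $|\hat z_n-z_n|\le\sigma/4$. The nearest point $b_{n+1}$ satisfies $|b_{n+1}-\hat z_n|\le\sigma/2$, so $|b_{n+1}-z_n|\le3\sigma/4$. By (4), a point $z_{n+1}\in\mathbb B_1$ exists. This completes the induction.

*Accuracy and cost.* Stage $n^*$ ends by playing $b_{n^*},\dots,b_1$ from a point of $\mathbb B_2$. This composition is $\rho^{n^*}$-Lipschitz and sends $z_{n^*}$ to $0$, which gives the stated accuracy. At most $n^*/2^j$ stage numbers are divisible by $2^j$. So the number of lessons is
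$$|\mathcal B|^h\sum_{n\le n^*}(h+L_n)\le|\mathcal B|^h\,n^*\,(h+4+4\log_2n^*).\qquad∎$$

## C Proofs for the Generic Learner

Translate so that $\theta^*=0$. Let $G(\theta)$ be the matrix with columns $g_\xi(\theta)$, and let $\Phi_u$ be the flow of $\bar g$. Constants in C.1 and C.2 do not depend on $\eta$. Within a block of demonstrations we count time from $0$.

### C.1 Auxiliary Lemmas

For any probability vectors $q_t$, put $S_t=\sum_{u<t}(e_{\xi_u}-q_u)$ and $\tilde\theta_t=\theta_t-\eta G(\theta_t)S_t$. Substituting the update rule gives
$$\tilde\theta_{t+1}-\tilde\theta_t=\eta G(\theta_t)q_t-\eta\big(G(\theta_{t+1})-G(\theta_t)\big)S_{t+1}.\tag{6}$$

**Lemma 3.** *Let the $g_\xi$ be any $C^1$ fields whose mean flow exists up to time $\tau$ from a compact set $Q$. There is $C$ such that the following holds for $1\le D\le1/(C\eta)$. If $\theta_0\in Q$ and all blocks of length at most $1/\eta$ have imbalance at most $D$, then*
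$$|\theta_t-\Phi_{\eta t}(\theta_0)|\le C\eta D\qquad\text{for }t\le\tau/\eta.$$

*Proof.* Take $q_t=p$, so that $S_t=O(D)$ for $t\le\tau/\eta$. As long as $\theta_t$ stays within distance one of the flow, we have $\tilde\theta_t=\theta_t+O(\eta D)$, and (6) reads
$$\tilde\theta_{t+1}=\tilde\theta_t+\eta\bar g(\tilde\theta_t)+O(\eta^2D).$$
The sampled flow satisfies the same recursion. The discrete Grönwall inequality gives the bound. For small $\eta D$, the bound also shows that distance one is never reached. ∎

**Lemma 4.** *For a regular learner there is $C$ such that the following holds for $1\le D\le1/(C\eta)$. If all blocks of length at most $1/\eta$ have imbalance at most $D$, the learner stays in a fixed bounded set. If the teacher switches to the baseline at any time, then $|\theta|\le C\eta$ after any number of further steps that is at least $C\eta^{-1}\log(1/\eta)$.*

*Proof.* Choose $\tau_1$ with $\|e^{\tau_1J}\|\le1/4$. Choose $R>0$ with $|\Phi_{\tau_1}(\theta)|\le|\theta|/2$ on $\mathbb B_R$. With $m=\lfloor\tau_1/\eta\rfloor$, Lemma 3 gives
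$$\theta_t\in\mathbb B_R\quad\Longrightarrow\quad|\theta_{t+m}|\le|\theta_t|/2+O(\eta D).\tag{7}$$
By (R1), the flow from the learner's initial state stays in $\mathbb B_{R/2}$ after some time $\tau_0$. Apply Lemma 3 up to time $\tau_0+\tau_1+1$. It bounds the early iterates and places the first $m$ iterates after time $\tau_0/\eta$ in $\mathbb B_R$. For small $\eta D$, (7) keeps all later iterates in $\mathbb B_R$.

Switching to the baseline raises $D$ by at most $4N$, so this conclusion remains valid. On baseline blocks, (7) holds with $D=4N$. Iterating it $O(\log(1/\eta))$ times proves the last claim. ∎

### C.2 Construction of Lessons

Fix a rational $\Delta\in[\eta^{2/3},2\eta^{2/3}]$. Let $v:[0,\tau]\to\mathbb R^\Xi$ be smooth, with coordinates summing to zero. For small $\eta$, the vectors $q_t=p+\Delta v(\eta t)$ are probability vectors. Play their rounding from $\theta_0=\Delta x$, and write $\Psi_t^v(x)=\theta_t/\Delta$.

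**Lemma 5.** *Fix $v$ and $u\in[0,\tau]$. As $\eta\to0$, the map $\Psi^v_{\lfloor u/\eta\rfloor}$ converges in $C^r$ on bounded sets to*
$$x\mapsto e^{uJ}x+\int_0^ue^{(u-u')J}G(0)v(u')\,du'.$$

*Proof.* By (1), every block has imbalance $O(\Delta/\eta)$. Lemma 3 gives $\theta_t=O(\Delta)$.

For the values, use (6) with these $q_t$. By (1), $S_t=O(1)$, so $\tilde\theta_t=\theta_t+O(\eta)$. Hence $x_t=\tilde\theta_t/\Delta$ satisfies
$$x_{t+1}=x_t+\eta\big(Jx_t+G(0)v(\eta t)+O(\Delta+\eta/\Delta)\big).$$
This is an Euler scheme for $\dot x=Jx+G(0)v$ with error $o(\eta)$ per step. So the values converge uniformly.

The first derivative of $\Psi_t^v$ is $X_t=\partial\theta_t/\partial\theta_0$. The pair $(\theta_t,X_t)$ follows the $C^1$ fields $(g_\xi(\theta),Dg_\xi(\theta)X)$. Lemma 3 for these fields gives
$$X_t=D\Phi_{\eta t}(\Delta x)+O(\Delta)=e^{\eta tJ}+O(\Delta).$$

For $2\le j\le r$, let $W_t$ be the $j$th derivative of $\theta_t$ with respect to $\theta_0$. If the lower derivatives are bounded, the chain rule gives $\|W_{t+1}\|\le(1+C\eta)\|W_t\|+C\eta$. By induction on $j$, all these derivatives are bounded for $t\le\tau/\eta$. Therefore $D^j\Psi_t^v=\Delta^{j-1}W_t\to0$. ∎

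**Readings.** Let $k$ be the rank of $D\pi(0)$. Choose policy entries $\iota_1,\dots,\iota_k$ with independent gradients at $0$. By the constant rank theorem, all entries are $C^1$ functions of these $k$ entries near $0$. Hence, near $0$,
$$\|\pi_\theta-\pi^E\|_\infty\le C\max_{i\le k}|\pi_\theta(\iota_i)-\pi^E(\iota_i)|.\tag{8}$$

The rows of $D\pi(0)e^{uJ}$, for $u\in[0,1]$, span $\mathbb R^d$. Otherwise, differentiating at $u=0$ would contradict (R2). Put $u_1=\dots=u_k=0$. Choose further entries $\iota_i$ and times $u_i\in[0,1]$, for $k<i\le d$, so that the matrix $M$ whose $i$th row is row $\iota_i$ of $D\pi(0)e^{u_iJ}$ is invertible.

For a learner that starts at $\Delta x$ and receives the baseline, define its reading by
$$\chi(x)_i=\Delta^{-1}\big(\pi_{\theta_{\lfloor u_i/\eta\rfloor}}(\iota_i)-\pi^E(\iota_i)\big).$$
The maps $x\mapsto(\pi_{\Delta x}-\pi^E)/\Delta$ converge to $D\pi(0)$ in $C^r$ on bounded sets. Lemma 5 with $v=0$ then shows that $\chi\to M$ in the same sense. For small $\eta$, the map $\chi$ is therefore injective on $M^{-1}\mathbb B_3$, its image contains $\mathbb B_2$, and $\chi^{-1}\to M^{-1}$ in $C^r(\mathbb B_2)$.

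**Lessons.** Put $A=Me^{\tau J}M^{-1}$. By (R1), as $\tau\to\infty$,
$$\|A\|\le e^{-\tau(\alpha-o(1))},\qquad\|A^{-1}\|\le e^{\tau(\beta+o(1))}.$$
Since $r\alpha>2\beta$, we can fix $\tau>1$ for which (2) holds. Take $\rho,\sigma,\mathcal B,\nu,h,c$ from Appendix B.

Consider the linear map
$$v\mapsto M\int_0^\tau e^{(\tau-u)J}G(0)v(u)\,du$$
on smooth zero-sum functions $v$ that vanish on $[0,1]$. It is onto $\mathbb R^d$. To see this, let $y$ be orthogonal to its range. Since $G(0)(e_\xi-p)=g_\xi(0)$, we have $y^\top Me^{(\tau-u)J}g_\xi(0)=0$ for all $\xi$ and all $u\in[1,\tau]$. Differentiating at $u=\tau$ and using (R2) gives $y=0$.

For each $b\in\mathcal B$, fix a preimage $v_b$ of $b$. Lesson $b$ consists of the first $\lfloor\tau/\eta\rfloor$ terms of the rounding of $p+\Delta v_b(\eta t)$. All lessons open with the same $\lfloor1/\eta\rfloor$ baseline demonstrations. For small $\eta$, they send $\chi^{-1}(\mathbb B_2)$ into $M^{-1}\mathbb B_3$ and act on readings by
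$$f_b=\chi\circ\Psi^{v_b}_{\lfloor\tau/\eta\rfloor}\circ\chi^{-1}.$$
By Lemma 5, $f_b$ converges to $z\mapsto Az+b$ in $C^r(\mathbb B_2)$.

Choose a rational $\tilde\nu\in(0,\nu/2]$ and a rational matrix $\tilde A$ with $\|\tilde A-A\|\le\tilde\nu/4$. For small $\eta$, we have $f_b\in\mathcal F_b$, and all members of $\mathcal F_b$ are $\nu$-maps for $b$. Together with a run-in length from Lemma 4, these data form the *good syllabus*. It depends on the learner and on $\eta$, but not on $\epsilon$.

### C.3 Proof of Theorem 1

If the initial policy is $\pi^E$, then $T(\epsilon)=0$. Assume otherwise. In the noisy case, take $\epsilon$ small enough that $\zeta_0$ is at most one tenth of the initial policy error.

*The time scale.* Under the baseline, the learner stays bounded by Lemma 4, so each step changes its policy by $O(\eta)$. Hence $t_0\ge c_1/\eta$. By (R1) and Lemma 3, $t_0\le c_2/\eta$. The positive constants $c_1,c_2$ do not depend on $\eta$.

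*All runs are safe.* In Algorithm 2, a block of length at most $t_0$ meets at most one run and at most two baseline segments outside runs. Its imbalance is at most $\sqrt{t_0}+8N$. Blocks of length at most $1/\eta$ therefore have imbalance $O(\eta^{-1/2})$, and Lemma 4 applies for small $\eta$. Whenever the good syllabus finishes its run-in, the state is $O(\eta)=o(\Delta)$. Its reading then lies in $\mathbb B_{3/2}$.

*The good syllabus passes the imbalance test.* A block of length at most $t_0$ in its run meets $O(1)$ lessons and possibly the run-in. Its imbalance is $O(\Delta/\eta)=O(\eta^{-1/3})$, which is below $\sqrt{t_0}$ for small $\eta$.

*The count.* Now fix a sufficiently small $\eta$. Let $n$ be the least power of two with $\rho^n\le\epsilon$. For small $\epsilon$, we have $\sigma^n\ge\rho^{rn/2}\ge\epsilon^r$. So the reading error $\zeta=\sqrt d\,\zeta_0/\Delta$ is at most $c\sigma^n$ for small $\epsilon$. With exact observations this condition holds for every $\epsilon$.

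By Lemma 2 and (8), the good syllabus reaches policy error at most $3C\Delta\rho^n\le\epsilon$ within $T^*=O(n\log(2n))$ demonstrations. Let $i^*$ be its index. It receives this many demonstrations in round $j=i^*+\lceil\log_2T^*\rceil$. The total through that round is at most
$$t_0+2^{j+1}+j^2t_0=O(T^*).$$
Since $n=O(\log\frac1\epsilon)$, this proves the bound.

A teacher that knows the maps $f_b$ can choose $b_1,\dots,b_n$ directly from (4). It plays the run-in and then $b_n,\dots,b_1$ once, using $O(\log\frac1\epsilon)$ demonstrations. ∎

## D Proofs for the Lower Bound

We show that a successful teacher must visit each of $\Omega(n)$ points on its final path $\Omega(\log n)$ times, where $n\asymp\log\frac1\epsilon$. The teacher chooses this path adaptively among exponentially many. So we first construct short lists of candidate paths, and then show that the final path must enter these lists in time.

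In this appendix, norms on $\mathbb R^2$ are maximum norms. Constants, and the meaning of "large $n$", depend only on $r$ and $q$.

### D.1 The Hard Learners

There is one state, the horizon is one, and the actions are $a\in\{-1,0,1\}$. Put $v_a=(3a^2-2,\,a)$ and
$$\pi_\theta(a)\propto e^{\langle\theta,v_a\rangle},\qquad g_a(\theta)=v_a-\theta+(\varphi(\theta),0),\qquad\theta_1=(0,\tfrac12).$$
Both $\pi^E$ and $p$ are uniform, and $\theta^*=0$.

Fix a smooth $\psi:\mathbb R^2\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^2$ and is supported in $[-\frac34,\frac34]^2$. For $j\ge0$ and nonzero $c\in2^{-j}\mathbb Z^2\cap[-4,4]^2$, put $\psi_{j,c}(\theta)=\psi(2^j(\theta-c))$. Define
$$\varphi=c_0\sum_{j,c}2^{-(r+1)j}\,\omega_{j,c}\,\psi_{j,c},$$
where the $\omega_{j,c}$ are independent and uniform on $[0,1]$.

At each level $j$, at most four supports overlap at any point, so the series converges in $C^r$. Choose $c_0>0$ so that $\varphi$ is always bounded by $1/4$ and $1/4$-Lipschitz. We have $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Thus $J=-I$, and the mean flow converges to $0$ from every start. The vectors $v_a$ span $\mathbb R^2$, and $\theta\mapsto\pi_\theta$ is a diffeomorphism onto the open simplex. So every such learner is regular.

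Write $\theta_t=(X_t,Y_t)$, and add the dummy point $\theta_0=0$. The iterates stay in $[-3,3]\times[-1,1]$. Since $q$ is even, induction shows that $2q^{t-1}Y_t$ is an odd integer for $t\ge1$. Hence
$$|Y_t|>q^{-t}\qquad(t\ge1).\tag{9}$$

Each update $F_a=\mathrm{id}+\eta g_a$ is a bijection, and both $F_a$ and its inverse are $2$-Lipschitz. For a word $w=w_1\cdots w_k$ of actions, define its backward orbit $z_i(w)=(x_i(w),y_i(w))$ by
$$z_0=0,\qquad z_i=F_{w_i}^{-1}(z_{i-1}).$$
With $\Gamma=q/(q-1)$, we have
$$y_i(w)=-\frac1{q-1}\sum_{l\le i}w_l\,\Gamma^{i-l},$$
which does not depend on $\varphi$.

By conditioning on its random seed, we may take the teacher to be deterministic. If it stops, we continue its sequence with the action $0$.

### D.2 Auxiliary Lemmas

Fix a large $n$ and put
$$m=\lceil\log^2n\rceil,\qquad B=\log^4n,\qquad\ell_0=\lceil\log^5n\rceil,\qquad\lambda=1-\tfrac34\eta.$$

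For a word $w$ and indices $0\le k'<k\le|w|$, call $k'\to k$ a *link at time $t$* if $y_k(w)$ is within $\frac12q^{-(k-k')}$ of one of the *anchors*
$$Y_0,\dots,Y_t,\quad y_0(w),\dots,y_{k-1}(w).$$
Consider all words of length at most $n$ whose last index can be reached from $0$ by at most $m+1$ links at time $t$. Let $\mathcal L_t$ be the set of their nonempty prefixes. This list is determined by $Y_0,\dots,Y_t$.

**Lemma 6.** *For $t\le n^2$, we have $|\mathcal L_t|\le n^{4m+5}$.*

*Proof.* We claim that $w_1\cdots w_{k'}$, the index $k$ and the index of the anchor together determine the letters of a link $k'\to k$.

Suppose that two distinct extensions $w,w'$ of length $k$ qualify, and put $u_l=w_l-w'_l$. Subtracting their link conditions gives
$$\frac{|P(\Gamma)|}{q-1}\le q^{-(k-k')}.$$
Here $P(Z)=\sum_{l\le k}u_lZ^{k-l}$ if the anchor is some $Y_s$. If the anchor is $y_i$, then $P(Z)=\sum_{l\le k}u_lZ^{k-l}-\sum_{l\le i}u_lZ^{i-l}$.

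In both cases $P$ has integer coefficients and degree less than $k-k'$. Its leading coefficient is the first nonzero $u_l$, which is not divisible by $q-1$. By the rational root theorem, $P(\Gamma)\ne0$. Hence $|P(\Gamma)|\ge(q-1)^{-(k-k'-1)}$, a contradiction.

Each link therefore has at most $n(n^2+1+n)$ choices. Including the option of ending the chain, there are at most $n^4$ choices at each of $m+1$ steps. Each resulting word has at most $n$ nonempty prefixes. ∎

Let $\operatorname{dist}_t(z)=\min_{0\le s<t}\|z-\theta_s\|$. The next lemma says that the teacher cannot locate the end of a listed backward orbit accurately unless the learner has already passed close to the points of that orbit.

**Lemma 7.** *With probability at least $1-n^{-2}$, the following holds. For all $1\le t\le n^2$, all $w\in\mathcal L_t$, and all $1\le i\le k:=|w|$ with $z_i(w)\in[-4,4]^2$,*
$$\operatorname{dist}_t(z_i(w))^{r+4}\le2^B\lambda^{k-i}\,|x_k(w)-X_t|.\tag{10}$$

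*Proof.* Suppose that (10) fails, and put $\delta=\operatorname{dist}_t(z_i(w))\in(0,4]$. Choose $j\ge0$ with $\delta/8<2^{-j}\le\delta/4$. Let $c$ be a point of $2^{-j}\mathbb Z^2\cap[-4,4]^2$ nearest to $z_i(w)$. Then:

- (a) the support of $\psi_{j,c}$ avoids $\theta_0,\dots,\theta_{t-1}$, and in particular $c\ne0$;
- (b) $\psi_{j,c}(z_i(w))=1$;
- (c) $|x_k(w)-X_t|\le R:=2^{-B}\lambda^{-(k-i)}(8\cdot2^{-j})^{r+4}$.

Fix $t,j,c$, and condition on all coefficients except $\omega=\omega_{j,c}$. Suppose that (a) holds for one value of $\omega$. By induction on time, $\theta_1,\dots,\theta_t$ are then the same for every value of $\omega$. So $X_t$ and $\mathcal L_t$ do not depend on $\omega$.

Fix $w\in\mathcal L_t$ and $i$. Differentiating $z_{l-1}=F_{w_l}(z_l)$ with respect to $\omega$ gives
$$\dot x_{l-1}=\lambda_l\dot x_l+\eta c_02^{-(r+1)j}\psi_{j,c}(z_l),\qquad\lambda_l=1-\eta+\eta\,\partial_x\varphi(z_l)\in(0,\lambda].$$
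Since $\dot x_0=0$, the function $\omega\mapsto x_k(w)$ is nonincreasing. Wherever (b) holds,
$$-\dot x_k\ge\eta c_02^{-(r+1)j}\lambda^{-(k-i)}.$$
By monotonicity, the integral of $-\dot x_k$ over the set where (c) holds is at most $2R$. The conditional probability of (b) and (c) together is therefore at most
$$\frac{2R\,2^{(r+1)j}\lambda^{k-i}}{\eta c_0}=C\,2^{-B}2^{-3j}.$$

There are at most $81\cdot4^j$ centers at level $j$. Summing over $i,w,c,j,t$ and using Lemma 6 bounds the failure probability by $C'n^{4m+8}2^{-B}$. This is at most $n^{-2}$ for large $n$. ∎

### D.3 Proof of Theorem 2

Assume the event of Lemma 7, and suppose that $\|\theta_T\|\le q^{-n}$ for some $T\ge1$. We prove that
$$T\ge\frac{n\log n}{5\log(r+5)}.\tag{11}$$
We may assume $T\le n^2$. By (9), $T>n$.

Let $w$ be the last $n$ demonstrations in reverse order, so $w_i=\xi_{T-i}$. Write $z_i=(x_i,y_i)=z_i(w)$ and $w_{1:k}=w_1\cdots w_k$. Then
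$$\|z_i-\theta_{T-i}\|\le2^iq^{-n}\le2^{-n}\qquad(i\le n).\tag{12}$$
In particular, every $z_i$ lies in $[-4,4]^2$.

Define the *frontier* $\operatorname{fr}(t)$ as the largest index of $w$ that can be reached from $0$ by at most $m$ links at time $t$. By (12), $0\to\lfloor n/2\rfloor$ is a link at time $T$. Thus $\operatorname{fr}(T)\ge\lfloor n/2\rfloor$.

**Step 1: a listed prefix was almost reached one step earlier.** We claim that, for $1\le t\le T$,
$$w_{1:k}\in\mathcal L_t\quad\Longrightarrow\quad\operatorname{fr}(t-1)\ge k-\ell_0.\tag{13}$$
This is trivial for $k\le\ell_0$. Otherwise, use (10) with $|x_k-X_t|\le7$. Since $B=o(\ell_0)$, there is a constant $c_3\in(0,1)$ with
$$\operatorname{dist}_t(z_i)\le\tfrac12q^{-c_3(k-i)}\qquad(1\le i\le k-\ell_0).\tag{14}$$
For each such $i$, it follows that $\max\{0,\,i-\lfloor c_3(k-i)\rfloor\}\to i$ is a link at time $t-1$.

Follow these links downward from $i=k-\ell_0$. Until index $0$ is reached, each link multiplies $k-i$ by at least $1+c_3/2$. So $O(\log n)\le m$ links suffice, which proves (13).

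We also have $\operatorname{fr}(0)\le\ell_0$. Otherwise, take $k=\operatorname{fr}(0)$, so that $w_{1:k}\in\mathcal L_1$. Then (14) with $t=i=1$ gives $\|z_1\|\le\frac12q^{-c_3\ell_0}$. This contradicts $\|z_1\|\ge\frac12\|F_{w_1}(0)\|\ge\eta/2$.

**Step 2: a point cannot be approached before its prefix is listed.** Put $\delta_0=\frac14q^{-\ell_0}$, and let $n/4\le k\le n/2$ and $0\le t\le T$. Suppose that $y_k$ is within $2\delta_0$ of one of $Y_0,\dots,Y_t,y_0,\dots,y_{k-1}$. We claim that
$$\operatorname{fr}(t)\ge k-\ell_0\qquad\text{and}\qquad w_{1:k}\in\mathcal L_t.\tag{15}$$

Let $t'\in[t,T]$ be the first time with $\operatorname{fr}(t')\ge k-\ell_0$. Either $\operatorname{fr}(t')\ge k$, or $\operatorname{fr}(t')\to k$ is a link at time $t'$. In both cases $w_{1:k}\in\mathcal L_{t'}$. If $t'>t$, then (13) contradicts the minimality of $t'$. So $t'=t$, which proves (15).

At $t=0$, conclusion (15) is impossible, because $\operatorname{fr}(0)\le\ell_0<k-\ell_0$. Therefore $y_k$ is more than $2\delta_0$ from every $y_i$ with $i<k$. The closed $\delta_0$-balls about the points $z_k$, for $n/4\le k\le n/2$, are thus pairwise disjoint and do not contain $0$.

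**Step 3: each ball is visited many times.** Fix such a $k$, and put $d_t=\min\{\delta_0,\operatorname{dist}_t(z_k)\}$. Then $d_1=\delta_0$, and $d_T\le2^{-n}$ by (12).

If $\theta_t$ is outside the ball about $z_k$, then $d_{t+1}=d_t$. If it is inside, then $w_{1:k}\in\mathcal L_t$ by (15). Applying (10) with $i=k$, and using $d_t\le\delta_0\le2^{-B}$, gives
$$\|\theta_t-z_k\|\ge2^{-B}d_t^{\,r+4}\ge d_t^{\,r+5}.$$
So $d_{t+1}\ge d_t^{\,r+5}$ at each visit. The number $V$ of visits therefore satisfies $(r+5)^V\log_2(1/\delta_0)\ge n$. Since $\log(1/\delta_0)=O(\log^5n)$,
$$V\ge(1-o(1))\frac{\log n}{\log(r+5)}.$$
There are at least $n/4-1$ disjoint balls. Summing their visits proves (11).

**Conclusion.** For small $\epsilon$, policy error at most $\epsilon$ implies $\|\theta\|\le C\epsilon$. For $\epsilon=2^{-k}$, apply (11) with $n=\lfloor\log_q(2^k/C)\rfloor$. The failure probabilities are $O(k^{-2})$, so the Borel–Cantelli lemma gives the first assertion. The second assertion follows from (9). ∎

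## E Proofs for MaxEnt-IRL and CrossEnt-BC Learners

### E.1 Proof of Theorem 3

All policies in both models are positive, so $\Xi$ contains every feasible trajectory. In both models $\bar g=-\nabla\Lambda$ and $\bar g(\theta^*)=0$ for a function $\Lambda$ given below. A dot denotes the derivative in a direction $v$. Put $\mathcal V=\ker D\pi(\theta^*)$. We first establish three facts.

- (i) The matrix $\nabla^2\Lambda(\theta^*)$ is positive semidefinite with kernel $\mathcal V$.
- (ii) Every vector orthogonal to all the $g_\xi(\theta^*)$ lies in $\mathcal V$.
- (iii) In the linear case, $\Lambda$ is convex, and $\pi_{\theta+v}=\pi_\theta$ for all $\theta$ and all $v\in\mathcal V$.

*CrossEnt-BC.* Here $\Lambda$ is the expected negative log-likelihood. Differentiate $\sum_\xi\mathbb P(\xi|\theta)=1$ twice, and use that the per-step scores are martingale differences. At $\theta^*$ this gives
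$$\ddot\Lambda=\mathbb E\langle v,g_\xi\rangle^2=\mathbb E\sum_\tau\big(\partial_v\log\pi_\theta(a_\tau|s_\tau)\big)^2.$$
This proves (i) and (ii). In the linear case, $\Lambda$ is a positive combination of log-sum-exp functions plus a linear function, so it is convex. Also, $v\in\mathcal V$ exactly when $H_v(s,\cdot)$ is constant for each $s$. This proves (iii).

*MaxEnt-IRL.* Here $\Lambda=\mathbb EV_\theta(s_0)-\mathbb E_{\pi^E}\sum_\tau\gamma^\tau R_\theta(s_\tau,a_\tau)$. Differentiating the soft Bellman equations gives
$$\dot Q=\dot R+\gamma\,\mathbb E\dot V(s'),\qquad\dot V=\mathbb E_a\dot Q,\qquad\ddot V=\operatorname{Var}_a\dot Q+\mathbb E\big[\ddot R+\gamma\ddot V(s')\big].$$
Unrolling these identities gives $\bar g=-\nabla\Lambda$ and
$$\ddot\Lambda=\mathbb E_{\pi_\theta}\sum_\tau\gamma^\tau\operatorname{Var}_a\dot Q(s_\tau,a)+(\mathbb E_{\pi_\theta}-\mathbb E_{\pi^E})\sum_\tau\gamma^\tau\ddot R(s_\tau,a_\tau).$$
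The second term vanishes at $\theta^*$, and it vanishes everywhere in the linear case. The first term is nonnegative. At $\theta^*$ it is zero exactly when $\dot Q(s,a)=\dot V(s)$ for all $s,a$, that is, when $v\in\mathcal V$. This proves (i) and the convexity in (iii).

If $v$ is orthogonal to all the $g_\xi(\theta^*)$, then $\sum_\tau\gamma^\tau\dot R(s_\tau,a_\tau)$ is constant over trajectories. Revealing $a_\tau$ changes its conditional expectation by $\gamma^\tau(\dot Q(s_\tau,a_\tau)-\dot V(s_\tau))$, so this quantity is zero. This proves (ii).

In the linear case, $v\in\mathcal V$ gives $R_v(s,a)=\dot V(s)-\gamma\,\mathbb E\dot V(s')$, with $\dot V$ evaluated at $\theta^*$. By backward induction, adding $v$ to any $\theta$ adds $\dot V(s)$ to both $Q_\theta(s,a)$ and $V_\theta(s)$. The policy is unchanged, which completes (iii).

*Case 2.* Here $\mathcal V=\{0\}$. By (i), $J$ is negative definite. By (ii), the vectors $g_\xi(\theta^*)$ span $\mathbb R^d$. The derivative $D\pi$ is injective near $\theta^*$. So the learner is regular.

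*Case 1.* In the linear case, $g_\xi(\theta)$ depends on $\theta$ only through $\pi_\theta$. By (iii), the orthogonal projection of $\theta_t$ onto $\mathcal V^\perp$ is itself a learner with the same policies. Its mean flow is the gradient flow of a convex function with a nondegenerate minimum, so it converges from every start. The projected learner is regular as in case 2.

*Case 3.* Put $\mathcal I=\nabla^2\Lambda(\theta^*)$, which is positive definite. Then
$$J=\begin{pmatrix}0&I\\-\mathcal I&-cI\end{pmatrix}.$$
Its eigenvalues solve $z^2+cz+\lambda=0$ for eigenvalues $\lambda>0$ of $\mathcal I$, so they have negative real parts. At $\theta^*$, the vectors $(0,g_\xi)$ and $J(0,g_\xi)=(g_\xi,-cg_\xi)$ span the state space. So do the rows of $(D\pi,0)$ and $(D\pi,0)J=(0,D\pi)$. The rank of $(D\pi,0)$ is locally constant. So the learner is regular. ∎

### E.2 Greedy Curricula Can Stall

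Take one state, horizon one, actions $a=\pm1$ with feature $a$, target $\theta^*=0$, and $0<\eta<1$. Both linear learners update by $\theta\mapsto\theta+\eta(a-\tanh\theta)$. For $\theta\neq 0$, the likelihood-ratio rule of [1] and the greedy omniscient rule both choose $a=-\operatorname{sign}\theta$. So $u=|\theta|$ evolves by
$$u\mapsto|u-\eta\tanh u-\eta|.$$
Each step either lowers $u$ by at least $\eta$ or sends it into $[0,\eta]$. On that interval the map is a strict contraction with a fixed point above $\eta/2$. Only countably many initial values ever reach $0$. From every other initial value, $\inf_t|\theta_t|>0$, and so $T(\epsilon)=\infty$ for all small $\epsilon$.
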